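# On the Depth Needed to Balance Bounded-Width Arithmetic Circuits Without Subtraction

Claude

*Autonomous unpublished manuscript*

## Abstract

Arithmetic circuits of bounded width model algebraic computation with constant memory. A question going back to Limaye, Mahajan and Rao asks whether such a circuit, of size and formal degree at most $n$, can be balanced to depth $O(\log n)$. We settle this question for computation without subtraction, that is, for monotone and for $(\max,+)$ circuits. The answer is negative, and the correct exponent is $3/2$. Depth $O(\log^{3/2}n)$ suffices at every constant width, and for every $\varepsilon>0$ some constant width requires depth $\Omega(\log^{3/2-\varepsilon}n)$. Four registers already force formulas of superpolynomial size. The analysis adapts the *walk index*, which Razin, Verbin and Cohen introduced for graph neural networks. As an application, we show that monotone circuits of width $w(n)$ can always be simulated by polynomial-size monotone branching programs exactly when $w(n)$ is bounded. We also show that, over infinite fields, read-once exponential sums of bounded-width circuits compute exactly the class VBP.

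## 1 Introduction

An *arithmetic circuit of width $w$* computes a polynomial by additions and multiplications while storing only $w$ intermediate values. Such circuits are surprisingly strong: over any ring, constant width suffices to evaluate every formula with polynomial overhead (Ben-Or and Cleve, 1992). Over the semiring $(\max,+)$, they are dynamic programs with constant memory.

A basic question is whether narrow computation can be made parallel. For Boolean circuits it can, since constant width and polynomial size imply logarithmic depth. The arithmetic analogue asks for depth $O(\log n)$ when size and formal degree are at most $n$. It arose for counting classes in Limaye et al. (2007), and was posed for polynomials by Mahajan and Rao (2008).

Published answers are of two kinds. First, general depth reduction gives $O(\log^2 n)$ without using the width (Hyafil, 1979). Second, depth $O(\log n)$ is achievable under restrictions on how a value may be multiplied by itself. These include syntactic multilinearity, multiplicative disjointness and bounded multiplication chains (Mahajan and Rao, 2008; Jansen and Sarma, 2009; Jansen et al., 2013). For commuting variables, we know of no earlier superlogarithmic lower bound, even when subtraction is forbidden.

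We determine the exponent in the subtraction-free setting. It is $3/2$, so both the lower and the upper bound move.

Our starting point is the analysis of graph neural networks by Razin et al. (2022). They unroll a network into a tree, in which an intermediate value has one copy for each walk leading from it to the output. They then show that the walks leaving a boundary control the separation rank across it. We apply this view to the boundary formed by the registers of a circuit at a given time. A formula cannot store values, so it has two natural ways to cross that boundary. It can recompute a register once per walk, or it can expand the later computation as a polynomial in the registers. Our upper bound alternates between the two. Our lower bound constructs polynomials on which no subtraction-free formula does substantially better.

Section 2 fixes notation and Section 3 defines the model. Section 4 presents the depth bounds, Section 5 treats branching programs, and Section 6 concludes. Appendix A discusses related work, and Appendix B contains the full proofs.

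## 2 Preliminaries

### 2.1 Notation

We write $[N]=\{1,\dots,N\}$ and $\mathbb N=\{0,1,\dots\}$. Logarithms are in base two. A monomial in variables $X$ is identified with its exponent vector $\mu\in\mathbb N^X$.

A *formula* over a commutative semiring is a binary tree of $+$ and $\times$ gates whose leaves are variables or constants. Its size is its number of leaves. A *parse tree* at a node contains that node, one child of each of its $+$ gates, and both children of each of its $\times$ gates. Unfolding a circuit into a formula preserves depth, so intermediate results may be shared when only depth is measured.

We use two classical facts.

* **Balancing** (Brent, 1974). Over a commutative semiring, a formula of size $S$ has an equivalent formula of depth $O(\log S)$.
* **Anticoncentration** (Erdős, 1945). If $t_1,\dots,t_k$ are nonzero reals and $\xi_1,\dots,\xi_k$ are independent fair bits, then $\Pr[\sum_i t_i\xi_i=\beta]\le k^{-1/2}$ for every $\beta$.

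### 2.2 Separation Rank

The *separation rank* of a polynomial $P(z,x)$ is the least $R$ for which $P=\sum_{i\le R}g_i(z)h_i(x)$ (Beylkin and Mohlenkamp, 2002). If $P$ has degree at most $e$ in $z=(z_1,\dots,z_w)$, expanding it in monomials of $z$ gives $R\le\binom{w+e}{w}$. This expansion uses no subtraction.

## 3 Bounded-Width Arithmetic Circuits

A circuit of *width* $w$ and *size* $s$ is a sequence of $s$ instructions on $w$ registers. An instruction writes $a$, $a+b$ or $a\times b$ to a register. Each operand is a variable, a constant or a previously written register. The last instruction is the output. Up to constant factors in width and size, this agrees with the definition by layered circuits of constant width (Arvind et al., 2009).

Variables and constants have *formal degree* one. The formal degree of a sum is the maximum over its operands, and that of a product is their sum. The formal degree of a circuit is the maximum over its instructions. In proofs we also allow variables to be assigned other positive degrees.

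A circuit or formula is *monotone* if it is over $\mathbb R_{\ge0}$. A *tropical formula* for $f\in\mathbb N[X]$ uses $\max$, $+$ and real constants, and computes the function
$$x\mapsto\max\{\langle\mu,x\rangle:\ \mu\text{ is a monomial of }f\}$$
on $\mathbb R^X$. This is the function obtained by running a constant-free circuit for $f$ in $(\max,+)$.

## 4 Theoretical Analysis: The Depth Required by Narrow Circuits

We first describe the results and the mechanism behind them (Section 4.1), and then state them precisely (Section 4.2).

### 4.1 Overview and Implications

Cut a circuit after some instruction, and replace the register contents by variables $z_1,\dots,z_w$. A later value $g$ becomes a polynomial $P_g(z,x)$. In the unrolled formula for $P_g$, the leaves labeled $z_i$ correspond to the walks from register $i$ at the cut to $g$.

**Definition 1.** The *walk index* of the cut with respect to $g$ is the largest number of $z$-leaves in one parse tree of this formula.

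**Lemma 1.** *Let the registers at the cut have formal degrees $d_1,\dots,d_w$, and let $g$ have formal degree $d$. Then the walk index $e$ is at most $d/\min_i d_i$. The polynomial $P_g$ has degree at most $e$ in $z$, and separation rank at most $\binom{w+e}{w}$.*

*Proof.* By induction on the formula, the formal degrees of the leaves of a parse tree sum to at most $d$. Every monomial of $P_g$ comes from a parse tree. ∎

At constant width the separation rank is thus polynomial, however many walks there are in total. This suggests that logarithmic depth should be within reach. The obstacle is the cost of computing the coefficients of the expansion.

**Theorem 1 (informally stated).** *Without subtraction, circuits of constant width, with size and formal degree at most $n$, can be balanced to depth $O(\log^{3/2}n)$. No smaller exponent works for all constant widths.*

The obstacle is visible in the polynomial
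$$E(z)=\prod_{i=1}^q(a_iz+b_i),$$
which we call a *wrapper*. Its coefficients in $z$ are essentially elementary symmetric polynomials, and these need monotone depth $\Omega(\log^2q)$ (Shamir and Snir, 1980). We pass each use of a stored value through a wrapper with its own variables. A formula much shallower than $\log^2q$ then cannot merge those uses, and must pay for the walks separately. Wrappers consume degree, however. Trading their degree against their strength gives the exponent $4/3$, and nesting the construction gives $10/7,\ 22/15,\dots\to3/2$.

### 4.2 Formal Presentation

The upper bound holds over every commutative semiring, rings included.

**Theorem 2.** *A circuit of width $w$, size $s\ge2$ and formal degree $d$ over a commutative semiring has an equivalent formula over that semiring of depth*
$$O_w\big(\log s+\sqrt{\log s}\,\log d\big).$$

*Proof sketch (proof in Appendix B.1).* Divide the instructions into bands within which formal degrees differ by a factor of at most $q$. Inside a band, every walk index is at most $q$. Induction on the width gives depth $O_w(\log s+\log^2q)$ per band. Take $\log q\approx\sqrt{\log s}$. ∎

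The exponent cannot be lowered.

**Theorem 3.** *Fix $k\ge1$, and let*
$$\gamma_k=\frac32-\frac1{2^{k+2}-2}.$$
*For all large $n$ there is an explicit polynomial with a constant-free circuit of width $3k+1$, and of size and formal degree at most $n$, such that every monotone or tropical formula for it has depth $\Omega_k(\log^{\gamma_k}n)$ and size $2^{\Omega_k(\log^{\gamma_k}n)}$.*

*Proof sketch (proof in Appendix B.2).* We measure hardness by the probability that a set of nodes accounts for a randomly chosen monomial. Suppose that every variable of a polynomial $g$ is replaced by a wrapper around one shared polynomial $f$. We show that the hardness of $g$ and that of $f$ nearly multiply, up to a ceiling of $q^{\Omega(\log q)}$. Repeating the substitution reaches the ceiling at the cost of three more registers. The resulting polynomial then serves as $g$ in the next round, with larger wrappers. ∎

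## 5 Application: Narrow Circuits and Branching Programs

An *algebraic branching program* (ABP) is a directed acyclic graph whose edges carry variables or constants. It computes the sum, over source-to-sink paths, of the product of the labels. Polynomial-size ABPs define the class VBP.

Mahajan and Rao (2013) proposed width as an algebraic measure of space. In their framework, logarithmic width corresponds to deterministic logarithmic space, and ABPs correspond to its nondeterministic version. They model nondeterminism by *read-once sums*
$$\sum_{y\in\{0,1\}^M}C(x,y),$$
where the circuit $C$ splits into $M$ consecutive blocks and reads $y_i$ only in block $i$. They expressed VBP by such sums at logarithmic width. In the other direction, they proved a quasipolynomial upper bound for a restricted class of constant-width circuits. The expansion in Lemma 1 yields an exact characterization.

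**Theorem 4.** *Over any commutative semiring, a circuit of width $w$, size $s$ and formal degree $d$ has an ABP of size $O\big(sd^3\binom{w+d}{w}^2\big)$. So does every read-once sum of such a circuit. Over an infinite field, read-once sums of constant-width circuits of polynomial size and formal degree compute exactly VBP.*

*Proof sketch (proof in Appendix B.3).* The monomials in the registers evolve linearly, and a read-once sum distributes over the resulting matrix product. Conversely, one register can hold the name of an ABP node. ∎

One would expect logarithmic width also to admit polynomial-size ABPs, by analogy with $\mathsf L\subseteq\mathsf{NL}$. Without subtraction, this fails as soon as the width is unbounded.

**Theorem 5.** *There is $c>0$ such that the following holds for all large $n$ and $2\le w\le\log n$. Some explicit polynomial has a monotone circuit of width $2w+2$, with size and formal degree at most $n$, while every monotone ABP for it has at least $n^{c\sqrt w}$ nodes.*

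*Proof sketch (proof in Appendix B.4).* We use wrappers in $w$ stored values. An ABP must either remember an unfinished wrapper at each of about $\sqrt w$ levels, or keep $\Omega(w)$ independent counters at once. ∎

## 6 Conclusion

### 6.1 Summary

Without subtraction, bounded-width circuits cannot be balanced to logarithmic depth, although they can be balanced much better than general circuits. The optimal exponent of $\log n$ tends to $3/2$ as the width grows. Bounded width is also the exact threshold for polynomial-size simulation by monotone branching programs.

### 6.2 Limitations and Future Work

Mahajan and Rao posed the balancing question over rings. Our negative answer concerns its subtraction-free form, and Theorems 3 and 5 make no claim about computations that use cancellation. Nor do they separate the counting classes of Limaye et al. (2007), which require agreement only on Boolean inputs.

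Two quantitative gaps remain. We determine the limiting exponent, but not the exponent at each fixed width. For monotone ABPs, our bounds are $n^{\Omega(\sqrt w)}$ and $n^{O(w)}$.

## Appendix A: Related Work

**Walks and expansions.** Lemma 1 adapts the walk counting of Razin et al. (2022). The binomial coefficient in it is the multiset coefficient that governs ranks of Hadamard powers in their lower bound, which follows Levine et al. (2020). Jansen and Sarma (2009) expand in boundary variables when the dependence on them is multilinear. Tracking monomials of the state, as in Theorem 4, is the classical Carleman linearization.

**Depth reduction.** Grouping gates by formal degree is standard (see Mahajan, 2013). Lemma 2 below uses the potential function of Fournier et al. (2023), combined with coefficient arithmetic.

**Monotone lower bounds.** Shamir and Snir (1980) proved that iterated multiplication of $w\times w$ matrices needs monotone depth $\Omega(\log w\log n)$, which is logarithmic at constant width. Arvind et al. (2009) and Dörfler and Rogovskyy (2026) prove monotone width hierarchies. Arvind et al. also observe that balancing fails for noncommuting variables. Hrubeš and Yehudayoff (2016) separate monotone circuits from monotone ABPs with no restriction on width.

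The descent through a wrapper in Lemma 5 is modeled on the lower bounds for elementary symmetric polynomials (Shamir and Snir, 1980; Hrubeš and Yehudayoff, 2011). Amplifying depth by composition is the approach of Karchmer et al. (1995). Their inner functions have disjoint inputs, whereas ours must be a single shared polynomial to keep the width bounded. The transfer of monotone bounds to $(\max,+)$ goes back to Jerrum and Snir (1982).

## Appendix B: Deferred Proofs

### B.1 Proof of Theorem 2

Replace the constants of the circuit by fresh variables, which does not change formal degrees. It suffices to construct a formula over $\mathbb N$, since an identity over $\mathbb N$ holds in every commutative semiring.

**Lemma 2.** *Let a formula over $\mathbb N$ of depth $D$ compute $\sum_\alpha c_\alpha(x)z^\alpha$, of degree at most $q\ge1$ in $z=(z_1,\dots,z_w)$. Then each $c_\alpha$ has a formula over $\mathbb N$ of depth $O(D+w\log^2(2q))$.*

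*Proof.* Remove subformulas that compute zero. The $z$-degree $e_v$ of a node $v$ is then additive at products and a maximum at sums. Put $\ell=\lceil\log 2q\rceil$ and $\delta=\lceil(D+1)/\ell\rceil$. For a node of height $h(v)$ with $e_v\ge1$, define
$$\varphi(v)=\lfloor\log e_v\rfloor+\lceil h(v)/\delta\rceil\le2\ell .$$

Represent a polynomial in $z$ by its list of coefficients. Adding two lists costs depth one. Multiplying two lists whose product has degree at most $q$ costs depth at most $M=1+w\ell$. We show by induction on $\varphi(v)$ that the list of $v$ can be computed in depth
$$D+\delta+(\delta+M+1)\varphi(v)+M\log e_v. \tag{1}$$

If $\varphi(v)=0$, then $v$ is a leaf $z_i$ and the claim is clear. Otherwise, consider $v$ together with its descendants of positive degree and the same potential. Both terms of $\varphi$ are monotone along edges, so both are constant on this subtree. The subtree therefore has at most $\delta$ levels, and none of its product gates has both children in it.

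Multiplying out writes $v$ as a sum of at most $2^\delta$ products, each of at most $\delta+1$ nodes. Every factor has degree zero or smaller potential, and the degrees in each product sum to at most $e_v$.

In one such product, the factors of degree zero can be multiplied in total depth $D+\delta$. By Kraft's inequality, the other factors $u$ can be arranged in a binary product tree with $u$ at depth at most $\lceil\log(e_v/e_u)\rceil$. By induction, the list of their product has depth at most
$$D+\delta+(\delta+M+1)(\varphi(v)-1)+M\log e_v+M.$$
Multiplying by the degree-zero part costs one more level, and summing the products costs $\delta$. This proves (1), which is $O(D+w\ell^2)$. ∎

**Lemma 3.** *Consider a constant-free circuit of width $w$ and size at most $s$. Suppose that, for some assignment of positive degrees to the variables, every instruction has formal degree in $[1,q]$. Then every instruction has a formula over $\mathbb N$ of depth $O_w(H)$, where $H=\log(2s)+\log^2(2q)$.*

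*Proof.* We induct on $w$, the case $w=0$ being vacuous. Fix a target instruction, and delete all instructions on which it does not depend.

Let $m_t$ be the largest formal degree among the first $t$ instructions. A *phase* is a maximal interval on which $\lfloor\log m_t\rfloor$ takes a constant value $j$. There are at most $1+\log q$ phases. Fix one, and regard the register contents at its start as new variables $z_i$, each with its formal degree. Call an instruction of the phase *high* if its formal degree is at least $2^j$, and *low* otherwise.

After each instruction $t$ of the phase, some register holds a high value. Indeed, the first instruction of the phase is high, and a chain of dependencies leads from it to the target. The last member of this chain executed by time $t$ is high and is still stored.

Hence at most $w-1$ values of low instructions are stored at any time. Low instructions never read high values. After registers are reassigned, they therefore form a circuit of width $w-1$ in the variables $(x,z)$. By induction, they have formulas of depth $O_w(H)$.

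No instruction of the phase multiplies two high values, since the result would have formal degree at least $2^{j+1}$. Let $h_i$ be the content of register $i$ if that content is high, and zero otherwise. Each instruction acts on $(h_1,\dots,h_w,1)$ by a matrix. Its entries are constants in $\mathbb N$, or sums or products of at most two low values or variables. Multiplying these matrices in a balanced tree gives formulas in $(x,z)$ of depth $O_w(H)$ for all register contents at the end of the phase.

By Lemma 1, these contents have degree at most $q$ in $z$. By Lemma 2, each equals $\sum_\alpha c_\alpha(x)z^\alpha$, with every $c_\alpha$ of depth $O_w(H)$. The coefficients depend only on $x$, so those of all phases can be computed in parallel. Given the coefficients, passing through one phase costs depth $O(w\log 2q)$. All phases together cost $O(w\log^2(2q))$. ∎

To prove Theorem 2, let $q=2^{\lceil\sqrt{\log s}\rceil}$. Band $j$ consists of the instructions with formal degree in $[q^j,q^{j+1})$. These never read higher bands. Treat values from lower bands as new variables with their formal degrees, and divide all degrees by $q^j$. The band then satisfies the hypothesis of Lemma 3, so it has depth $O_w(\log s)$. There are at most $1+\log d/\log q$ bands, and composing them gives the stated bound. ∎

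### B.2 Proof of Theorem 3

#### B.2.1 A Measure of Hardness

An *instance* over variables $X$ consists of a polynomial $f\in\mathbb N[X]$, a linear map $A$ on $\mathbb Z^X$, a linear form $\nu$ with coefficients in $\mathbb N$, and a random set $\sigma\subseteq X$. We require that:

* every monomial $\mu$ of $f$ has $A\mu=0$ and $\nu(\mu)=1$; and
* for every outcome of $\sigma$, some monomial of $f$ is supported in $\sigma$.

Informally, $\nu$ counts copies of $f$. Call $\mu\in\mathbb N^X$ *loaded* if some $\mu'\in\mathbb N^X$ satisfies $A\mu'=A\mu$ and $\nu(\mu')<\nu(\mu)$. Three facts follow directly:

* every monomial of $f$ is loaded, as witnessed by $\mu'=0$;
* a monomial divisible by a loaded monomial is loaded; and
* if $\mu$ is not loaded, then $A\mu$ determines $\nu(\mu)$.

A *labeled tree* is a binary tree of $+$ and $\times$ gates in which every node $v$, whether internal or a leaf, carries a label $\kappa_v\in\mathbb N^X$. The monomial of a parse tree is the sum of its labels. The tree is *homogeneous* if, for each $v$, the monomials of all parse trees at $v$ have the same image $A(v)$ under $A$.

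Fix an integer $\Delta$. All labeled trees below have at most $\Delta$ nodes on each root-to-leaf path. A parse tree *uses only* a set of nodes $\Lambda$ if all its nodes with nonzero labels belong to $\Lambda$.

**Definition 2.** An instance is *$\epsilon$-hard* if, for every homogeneous labeled tree and every set of nodes $\Lambda$, the following event has probability at most $\epsilon|\Lambda|$: some parse tree at the root uses only $\Lambda$ and has a loaded monomial supported in $\sigma$.

The basic example is $x_1+\dots+x_m$. Take $A=0$, let $\nu$ be total degree, and let $\sigma$ be a uniformly random singleton. A loaded monomial is nonzero, so the event requires a node of $\Lambda$ with a nonzero label supported in $\sigma$. This instance is therefore $(1/m)$-hard.

**Lemma 4.** *If an instance is $2^{-\Delta}$-hard, then every monotone or tropical formula for its polynomial has depth at least $\Delta$.*

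*Proof.* Suppose that a formula has smaller depth, and remove zero subformulas in the monotone case. Label variable leaves by their exponent vectors and all other nodes by zero. In the tropical case, read $\max$ as the sum gate and $+$ as the product gate.

The monomials of the parse trees at the root have the same convex hull as the monomials of $f$. In the monotone case, the two sets are equal. In the tropical case, evaluating at $\lambda x$, dividing by $\lambda$ and letting $\lambda\to\infty$ shows that the sets have the same support function.

Thus every parse tree at the root has $A\mu=0$ and $\nu(\mu)=1$, and its monomial is loaded. Every node occurs in such a parse tree, so exchanging subtrees shows that the labeled tree is homogeneous.

For each outcome of $\sigma$, the convex hull contains a point supported in $\sigma$. Since exponents are nonnegative, some parse tree has its monomial supported in $\sigma$. Taking $\Lambda$ to be the set of leaves gives $1\le2^{-\Delta}2^{\Delta-1}$, a contradiction. ∎

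#### B.2.2 Composition Through Wrappers

Let $g$ and $f$ be instances over disjoint sets $X$ and $Y$. Let $p\ge2$ be an integer, and put $q=64^p$. Define $g\star f$ by substituting, for every $x\in X$,
$$x\ \longmapsto\ \prod_{i=1}^q(a_{x,i}f+b_{x,i})$$
in $g$, where the $a_{x,i}$ and $b_{x,i}$ are new variables.

For a monomial $\mu$ in these variables and $Y$, let $\mu_Y$ be its $Y$-part. Put $\pi_{x,i}=\mu(a_{x,i})+\mu(b_{x,i})$ and $\bar\pi=(\pi_{x,1})_{x\in X}$. Define
$$A\mu=\Big((\pi_{x,i}-\pi_{x,1})_{x,i},\ \ A_g\bar\pi,\ \ A_f\mu_Y,\ \ \sum_{x,i}\mu(a_{x,i})-\nu_f(\mu_Y)\Big),\qquad \nu(\mu)=\nu_g(\bar\pi). \tag{2}$$

Draw $\sigma_g$, $\sigma_f$ and fair bits $\xi_{x,i}$, all independently. The bit $\xi_{x,i}$ *selects* $a_{x,i}$ if it equals one, and $b_{x,i}$ otherwise. Let $\sigma$ consist of $\sigma_f$ and the selected variables with $x\in\sigma_g$.

This is an instance. In any monomial of $g\star f$, the count $\pi_{x,i}$ does not depend on $i$, the vector $\bar\pi$ is a monomial of $g$, and $\mu_Y$ is a product of $\sum\mu(a_{x,i})$ monomials of $f$. Hence $A\mu=0$ and $\nu(\mu)=1$. A monomial supported in $\sigma$ is obtained by following the bits and using monomials of $g$ and $f$ supported in $\sigma_g$ and $\sigma_f$.

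**Lemma 5.** *If $g$ is $\epsilon_g$-hard and $f$ is $\epsilon_f$-hard, then $g\star f$ is $\Delta\epsilon_g(\epsilon_f+\eta)$-hard, where*
$$\eta=2|X|\,\Delta^p\,2^{-p^2}.$$

*Proof.* Fix a homogeneous labeled tree and a set $\Lambda$.

**Extracting a tree for $g$.** For a monomial $\mu$, put
$$c_x(\mu)=\min_i\pi_{x,i},\qquad r_{x,i}(\mu)=\pi_{x,i}-c_x(\mu).$$
Thus $c_x$ counts complete wrappers for $x$, and $r$ is the remainder. The first component of (2) determines $r$, so each node $v$ has a well-defined remainder $r(v)$. The two children of a sum gate have the same image under $A$, and hence the same remainder.

Define new labels in $\mathbb N^X$ by
$$\kappa'_v(x)=\min_i\Big(\pi_{x,i}(\kappa_v)+\sum_{v'}r_{x,i}(v')\Big).$$
Here $v'$ ranges over both children of a product gate, over one child of a sum gate, and over nothing at a leaf. By induction, a parse tree with old monomial $\mu$ has new monomial $c(\mu)$.

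At a node $v$ we have $c(\mu)=\bar\pi-(r_{x,1}(v))_x$. The second component of (2) therefore shows that the new tree is homogeneous for $A_g$. The same identity shows that if $\mu'$ witnesses that $\mu$ is loaded, then $c(\mu')$ witnesses that $c(\mu)$ is loaded for $g$. Finally, if $\mu$ is supported in $\sigma$, then $c(\mu)$ is supported in $\sigma_g$.

Call a parse tree *admissible* if it uses only $\Lambda$ under the old labels, and its monomial involves only selected variables and variables of $\sigma_f$. Let $\Lambda'$ be the set of nodes at which there is an admissible parse tree with $c\ne0$. This random set depends only on $(\xi,\sigma_f)$, so it is independent of $\sigma_g$.

A parse tree witnessing the event of Definition 2 for $g\star f$ uses only $\Lambda'$ under the new labels. It therefore witnesses the corresponding event for $g$. Conditioning on $(\xi,\sigma_f)$ bounds the probability of the event by
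$$\epsilon_g\,\mathbb E|\Lambda'|. \tag{3}$$

**Reducing to a single node.** Let $\Lambda_u$ be the part of $\Lambda$ in the subtree rooted at $u$. Since $\sum_u|\Lambda_u|\le\Delta|\Lambda|$, it suffices by (3) to prove
$$\Pr[u\in\Lambda']\le(\epsilon_f+\eta)|\Lambda_u|. \tag{4}$$
Suppose that $T$ is an admissible parse tree at $u$ with $c\neq0$. There are three cases. In each, we bound the probability that such a $T$ exists.

*Case 1: the $Y$-part of the monomial of $T$ is loaded for $f$.* Restricting the old labels to $Y$ gives a tree that is homogeneous for $A_f$. This case therefore has probability at most $\epsilon_f|\Lambda_u|$.

*Case 2: for some $x$, a single label of $T$ has $\pi_{x,i}>0$ for more than $8^p/3$ indices $i$.* Admissibility prescribes all the corresponding bits. A union bound over $x$ and the node gives probability at most
$$|X||\Lambda_u|\,2^{-8^p/3}\le|X||\Lambda_u|\,2^{-p^2}.$$

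*Case 3: neither of the above holds.* For $v\in T$, let $\mu_v$ be the monomial of the part of $T$ rooted at $v$. None of these monomials has a loaded $Y$-part. Choose a lowest node $u_0\in T$ with $c(\mu_{u_0})\ne0$, and choose $x$ with $c_x(\mu_{u_0})>0$.

Let $v\in T$ lie strictly below $u_0$. Then $c(\mu_v)=0$, so $\pi(\mu_v)=r(v)$. Since the $Y$-part of $\mu_v$ is not loaded, its value under $\nu_f$ is determined by the third component of $A(v)$. Admissibility and the fourth component now give
$$\sum_{x',i}r_{x',i}(v)\,\xi_{x',i}=\beta(v), \tag{5}$$
where the number $\beta(v)$ depends only on the node $v$.

Let $I(v)=\{i:\pi_{x,i}(\mu_v)>0\}$. We have $I(u_0)=[q]$. Strictly below $u_0$, the set $I(v)$ is the support of $r_{x,\cdot}(v)$, so it depends only on $v$ and $x$.

Put $q_t=q/8^t$, so that $q_p=8^p$. As Case 2 fails, each node with $|I(v)|>q_p$ has a child in $T$ whose set has size greater than $|I(v)|/3$. Follow such children from $u_0$. For $t\in[p]$, let $u_t$ be the first node reached with $|I(u_t)|\le q_t$. Then $|I(u_t)|>q_t/3$, and the sets $I(u_t)$ are nested. Consequently, each of the $p$ disjoint sets
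$$I(u_p),\quad I(u_{p-1})\setminus I(u_p),\quad\dots,\quad I(u_1)\setminus I(u_2)$$
has at least $8^p/3\ge4^p$ elements.

Now fix $x$ and a sequence $u_1,\dots,u_p$ whose remainders have these properties. Reveal the bits with $x'\ne x$, and then reveal the bits $\xi_{x,i}$ in the displayed sets, in order. Equation (5) for $u_t$ involves $\xi_{x,i}$ exactly when $i\in I(u_t)$. By anticoncentration, each successive equation holds with conditional probability at most $2^{-p}$. All $p$ equations therefore hold with probability at most $2^{-p^2}$.

Since $I(u_p)$ is nonempty, the whole sequence lies on the path from $u$ to some node of $\Lambda_u$. There are thus at most $|X||\Lambda_u|\Delta^p$ choices of $x$ and the sequence. Adding the bounds for the three cases proves (4). ∎

#### B.2.3 The Construction

Let $t$ be a large integer. Set
$$B=t^{2^k-1},\qquad \theta_j=B^2t^{2^j},\qquad p_j=2Bt^{2^j},\qquad L_j=2t^{2^j},\qquad \Delta=\theta_k .$$
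Let $g_0$ be the sum of $2^{\theta_0}$ variables. For $0\le j<k$, define
$$f_1=g_j,\qquad f_{l+1}=g_j\star f_l,\qquad g_{j+1}=f_{L_j},$$
using the parameter $p_j$ and fresh variables in every composition.

**Width and size.** The polynomial $g_0$ has a circuit of width one in which each instruction reads at most one variable. The construction preserves the latter property.

To compute $f_{l+1}$, keep $f_l$ in one extra register and run the circuit for $g_j$. Whenever that circuit needs a variable, compute the corresponding wrapper in two further registers. At the end, copy the result over $f_l$. The width grows by three per round, independently of $L_j$, so $g_k$ has width $3k+1$.

In round $j$, the size grows by a factor of $O(L_j64^{p_j})$. Since $p_j\le2\theta_0$, all sizes and numbers of variables are $2^{O_k(\theta_0)}$.

**Degree.** The circuits are constant-free and have no unused instructions, so formal and actual degrees agree. We have $\deg(g\star f)\le2q\deg g\deg f$. Writing $\delta_j=\log\deg g_j$, this gives $\delta_0=0$ and
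$$\delta_{j+1}\le L_j(\delta_j+6p_j+1).$$
By induction, $\delta_j=O_k(Bt^{2^j})$. In particular, $\delta_k=O_k(\theta_0)$.

**Hardness.** We claim that $g_j$ is $2^{-\theta_j}$-hard when $t$ is large. For $j=0$, this is the basic example. Assume it for some $j<k$.

We have $p_j^2=4\theta_{j+1}$, $\theta_{j+1}\ge t\theta_0$ and $\log\Delta=O_k(\log t)$. Hence the quantity $\eta$ of Lemma 5 satisfies
$$\log\eta\le O_k(\theta_0)+p_j\log\Delta-p_j^2\le-\theta_{j+1}.$$
Also $2\Delta\le2^{\theta_j/2}$. By Lemma 5, if $f_l$ is $\epsilon$-hard, then $f_{l+1}$ is $2^{-\theta_j/2}\max(\epsilon,\eta)$-hard. It follows that $g_{j+1}$ is $\max(2^{-L_j\theta_j/2},\eta)$-hard. Since $L_j\theta_j/2=\theta_{j+1}$, the claim follows.

By Lemma 4, the polynomial $g_k$ requires depth $\theta_k=t^{3\cdot2^k-2}$. Its circuit has size and formal degree $2^{O_k(\theta_0)}$, where $\theta_0=t^{2^{k+1}-1}$. Given $n$, choose the largest $t$ for which this bound is at most $n$. Then $\theta_0=\Omega_k(\log n)$, and $\theta_k=\theta_0^{\gamma_k}$. This proves the depth bound, and balancing gives the size bound. ∎

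### B.3 Proof of Theorem 4

After instruction $t$, let the written registers have formal degrees $d_i\ge1$. Let $V_t$ list the values of the register monomials $z^\alpha$ with $\sum_i\alpha_id_i\le d$. There are at most $\binom{w+d}{w}$ of these. Initially $V_0=(1)$, and the output is an entry of $V_s$.

Substituting instruction $t$ into such a monomial yields only monomials that obey the same bound at time $t-1$. Thus $V_t=M_tV_{t-1}$ for a matrix $M_t$. Each entry of $M_t$ has degree at most $d$ in the at most two variables read by that instruction, so it has an ABP of size $O(d^3)$. Concatenating these ABPs gives the stated bound.

For a read-once sum, let $P_i$ be the product of the matrices in block $i$. Only $P_i$ depends on $y_i$, so summing over $y$ replaces each $P_i$ by $P_i|_{y_i=0}+P_i|_{y_i=1}$. This increases the size by at most a constant factor.

For the converse, write a polynomial in VBP as the $(1,1)$ entry of $M_1\cdots M_\ell$. We may assume that the matrices are $N\times N$ with $N=2^h$, that $N$ and $\ell$ are polynomially bounded, and that the entries are variables or constants.

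In an infinite field, we can choose $\beta_1,\dots,\beta_h$ successively so that their subset sums $\alpha_1,\dots,\alpha_N$ are distinct. Let $\lambda_1,\dots,\lambda_N$ be the Lagrange polynomials for these points, and put $z_t=\sum_j\beta_jy_{t,j}$ for $0\le t\le\ell$. The desired entry equals
$$\sum_y\lambda_1(z_0)\,\lambda_1(z_\ell)\prod_{t=1}^{\ell}\sum_{u,v}\lambda_u(z_{t-1})\lambda_v(z_t)M_t(u,v),$$
where the outer sum is over all Boolean assignments.

Process the factors in order of $t$. Six registers suffice: two for $z_{t-1}$ and $z_t$, and one each for the outer product, the inner sum, the current term and the current linear factor. Each $y_{t,j}$ is read once, the size is polynomial, and the formal degree is $O(\ell N)$. ∎

### B.4 Proof of Theorem 5

Let $L=\lceil\sqrt w\rceil$ and $m=\lfloor n^{1/4}\rfloor$. Let $q$ be the largest multiple of $8$ not exceeding $n^{1/(4L)}$. For $a\in[w]$, define $f_{0,a}=1$ and
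$$f_{l,a}=\sum_{j=1}^m\ \prod_{b=1}^w\prod_{i=1}^q\big(x_{l,a,j,b,i}\,f_{l-1,b}+y_{l,a,j,b,i}\big).$$
The polynomial $f_{L,1}$ has a circuit of width $2w+2$, size $O(Lmw^2q)$ and formal degree at most $(2wq)^L$. For large $n$, the last two quantities are at most $n$.

**A grading.** Call $(l,a,j)$ a *row* of level $l$, and call the pairs $(b,i)$ its $Q=wq$ *slots*. In a monomial, the *count* of a slot is the total exponent of its two variables. A row is *full* if all its counts are positive, and *uneven* if they are not all equal.

Let the linear map $A$ record all differences between counts within a row. For each $l\ge2$ and $b\in[w]$, let it also record
$$\sum_{a,j,i}\mu(x_{l,a,j,b,i})-\sum_j\big(\text{count of slot }(1,1)\text{ in row }(l-1,b,j)\big). \tag{6}$$
The map $A$ vanishes on every monomial of $f_{L,1}$.

Consider a monotone ABP for $f_{L,1}$ with $S$ nodes. Delete zero edges, and nodes that lie on no source-to-sink path. All paths from the source to a node $v$ then have the same image $A(v)$. In particular, $v$ determines which rows are uneven on those paths, and we call these rows uneven at $v$. A segment from $u$ to $v$ has image $A(v)-A(u)$.

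**A random path.** For every $(l,a)$, choose one row $j_{l,a}$ uniformly at random. For every slot of every row, choose one of its two variables by a fair bit. All choices are independent. Using them in every occurrence of every $f_{l,a}$ gives a monomial of $f_{L,1}$. Fix a path producing this monomial. It has a full row at level $L$.

Suppose that a segment of the path has a full row $\rho$ at level $l$. We claim that it contains a subsegment which touches at least $Q/4$ slots of $\rho$, and at every node of which $\rho$ is uneven. This is immediate if $\rho$ is uneven throughout the segment. Otherwise, consider the nodes of the segment at which $\rho$ is not uneven.

* If the counts of $\rho$ change between two consecutive such nodes, then all $Q$ slots are touched between them. Delete the first and last edges of that part.
* If not, then no variable of $\rho$ is read between the first and the last such node. The part before the first or the part after the last touches at least $Q/2$ slots. Delete its edge incident to that node.

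In both cases at least $Q/4$ slots remain touched, which proves the claim.

Let $P$ be the shortest initial part of this subsegment that touches $Q/4$ slots of some row of level $l$. No row of level $l$ is full in $P$. If $l\ge2$ and $P$ has a full row at level $l-1$, repeat the argument inside $P$. The process ends in one of two ways.

*It reaches level one.* Any node of the final segment then has an uneven row at every level. Each of these rows must be a chosen row. For a fixed node, this has probability at most $m^{-L}$.

*It stops at a level $l\ge2$.* Then $P$ has no full row at level $l$ or $l-1$, so its endpoints determine all its counts at these levels. For each $b$, the quantity (6) becomes a fixed linear equation in the bits of the level-$l$ slots $(b,i)$, with the counts as coefficients. Different values of $b$ involve disjoint sets of bits.

One row has $wq/4$ touched slots. Hence at least $w/8$ of these equations have at least $q/8$ nonzero coefficients. By anticoncentration, for fixed endpoints and fixed $l$, they all hold with probability at most $(q/8)^{-w/16}$.

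One of the two outcomes always occurs, so a union bound gives
$$1\le S\,m^{-L}+L\,S^2\,(q/8)^{-w/16}.$$
For large $n$ we have $\log(q/8)\ge(\log n)/(5L)$. One of the two terms is at least $1/2$, and either possibility yields $\log S=\Omega(\sqrt w\log n)$. ∎
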